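# The Privacy Cost of Local Flatness: Tight Rates for Mini-batch Sharpness-Aware Minimization in Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** DP-FedSAM (Shi et al., 2023) trains each client on a sharpness-aware objective in which the $b$ samples of a mini-batch share one adversarial weight perturbation of radius $\rho$. We determine how accurately any algorithm can minimize this empirical objective under instance-level $(\epsilon,\delta)$-differential privacy. We consider $N$ convex $B$-Lipschitz losses and models in a $d$-dimensional ball of radius $R\ge\rho$, with $\epsilon\le1$, $\delta\le c_0N^{-3}$ and $d$ above an absolute constant. For $R=\rho$ and $\ell=\min\{d,\ln(1/\delta)\}$, the minimax error is, up to absolute constants,
$$B\rho\,\min\Big\{1,\ \Big(\frac{\sqrt{bd\ell}}{N\epsilon}\Big)^{2/3},\ \frac{b\sqrt{d\ell}}{N\epsilon},\ \frac{d}{N\epsilon}\Big\}.$$
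The rate is the same for every batching rule that uses all samples equally often, and the lower bound holds for $(B/\rho)$-smooth losses. With full local batches, in an explicit parameter range, protecting one sample therefore costs as much as protecting a whole client. The matching algorithms use a trusted curator and are not claimed to be efficient.

## 1 Introduction

Differential privacy (DP) in Federated Learning (FL) can protect a single sample (instance-level DP) or all data of a client (client-level DP) [2]. Either guarantee costs accuracy. Shi et al. [1] attribute part of this cost to sharp minima. Their method, DP-FedSAM, runs Sharpness-Aware Minimization (SAM) [3] on every client. Its target [1, Eq. (7)] is the expectation, over local mini-batches, of the largest batch loss within distance $\rho$ of the model.

### 1.1 Motivation

The analysis in [1] bounds gradient norms while $\rho$ tends to zero. It gives no guarantee for the sharpness-aware objective at a fixed radius. It also compares sensitivity bounds and concludes that SAM reacts less than SGD to a change of one sample. This suggests that local flatness comes at no extra privacy cost.

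A shared perturbation, however, couples the samples of a batch. One sample changes the batch loss by a fraction of order $1/b$, yet it can decide which perturbation is worst and so redirect all $b$ gradients. We therefore ask: *how well can any private algorithm minimize the local SAM objective, and how does the answer depend on the batch size?*

For convex Lipschitz losses, known results leave a polynomial gap. Take $B=R=\rho=1$, $b=\sqrt d$ and $N\epsilon=d$, and ignore logarithms. The lower bound for ordinary risk minimization [5] gives $d^{-1/2}$, while the standard mechanisms guarantee only constant error. We show that the optimal error is $d^{-1/6}$.

### 1.2 Contributions

Our results concern empirical objectives with convex losses, under Assumption 3 on $(\epsilon,\delta,d)$.

- We prove a lower bound for every private algorithm with output in the model ball and every balanced batching rule (Theorem 3). It holds for any local optimizer, clipping rule, sparsifier and number of rounds.
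- We match it up to absolute constants, including the dependence on $\delta$, for $B$-Lipschitz losses with any smoothness bound $L\ge B/\rho$ (Theorems 1–3). The rate has an intermediate regime with exponent $2/3$.
- For full local batches, we give a parameter range in which instance-level DP is as costly as client-level DP (Corollary 1). For the ordinary loss it is $b$ times cheaper there.
- We show that this factor $b$ is already lost for least-squares losses with $R=\rho$, where the one-step ascent of [1] is exact (Theorem 4).

### 1.3 Organization

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 describes the algorithm and the hard instance. Section 5 states the results, Section 6 gives the least-squares example, and Section 7 concludes. Proofs are in the Appendix.

## 2 Related Work

**SAM with privacy.** Park et al. [8] observe that privatizing both steps of SAM doubles the privacy budget, and they reuse earlier private gradients to avoid this. DP-FedPGN [9] replaces local perturbations with a global gradient-norm penalty. Kim et al. [10] report that SAM can increase membership leakage. These works study particular algorithms.

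**Batch size in SAM.** The objective with one perturbation per batch is known as $m$-sharpness [3, 4]. Sun and Tao [11] contrast shared and separate perturbations in FL. Schliserman et al. [12] prove generalization lower bounds for sharpness-aware methods on convex losses, without privacy.

**Private convex optimization.** The optimal excess empirical risk is $BR\sqrt{d\ln(1/\delta)}/(N\epsilon)$ in the usual parameter range [5, 6]. The regularized exponential mechanism attains it [7]. Zhou and Bassily [13] treat a maximum of finitely many group risks. Our objective is instead an average of maxima, each over a ball.

The closest works are [1], which supplies the objective, and [5–7], which settle $b=1$. We know of no published lower bound for this objective that grows with $b$. We borrow several tools: Moreau smoothing [14], hinge functions indexed by a packing [15], the fingerprinting identity [16], row replication to obtain the logarithm [6], and concentration via the Prékopa–Leindler inequality [17]. What we add is the trade-off between smoothing and batch sensitivity, and a construction in which each batch selects its own coordinates, which shows that the trade-off is optimal.

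## 3 Preliminary

### 3.1 Federated Learning with Local SAM

There are $M$ clients with $N$ samples in total. Sample $i$ has loss $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_if_i$. Models lie in $\mathcal W=\{w:\|w\|\le R\}$, where $R\ge\rho>0$ and norms are Euclidean.

**Definition 1 (Balanced batching).** A balanced batching rule is a public distribution over sets $S\subseteq[N]$ of size $b$ with $\Pr(i\in S)=b/N$ for every $i$. Its SAM objective is
$$\Phi(w)=\mathbb E_S\,\Lambda_S(w),\qquad \Lambda_S(w)=\max_{\|u\|\le\rho}\frac1b\sum_{i\in S}f_i(w+u).$$

To obtain the objective of [1], choose a client with probability proportional to its data size, and then $b$ of its samples uniformly without replacement. Fixed partitions and uniform $b$-subsets of $[N]$ [4] are also balanced. *Full local batches* means that each client holds exactly $b$ samples, which form one batch.

### 3.2 Differential Privacy

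**Definition 2.** An algorithm $\mathcal A$ is instance-level $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$$
for every event $O$ and all datasets $D,D'$ that differ by replacing one loss. Client-level DP allows all losses of one client to be replaced.

Client-level DP is the stronger requirement, so our lower bounds also apply to it.

**Definition 3 (Minimax error).** Let
$$\mathcal E=\inf_{\mathcal A}\sup_D\Big(\mathbb E\,\Phi(\mathcal A(D))-\min_{\mathcal W}\Phi\Big).$$
The infimum is over instance-level $(\epsilon,\delta)$-DP algorithms with output in $\mathcal W$. The supremum is over datasets satisfying Assumptions 1 and 2 below.

We write $\lesssim,\gtrsim,\asymp$ for comparisons up to absolute constants, and put
$$\ell=\min\{d,\ln(1/\delta)\},\qquad \mathcal E_0=BR\min\Big\{1,\frac{\sqrt{d\ell}}{N\epsilon}\Big\},$$
$$\tau=\frac{R\sqrt{d\ell}}{\rho N\epsilon},\qquad \psi=\min\Big\{1,\ (b\tau^2)^{1/3},\ b\tau,\ \frac d{N\epsilon}\Big\}.$$
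Here $\mathcal E_0$ is the classical rate for minimizing $f$.

## 4 Methodology

**The algorithm.** We sample from a Gibbs distribution for one of three surrogates: $f$, $\Phi$, or the batchwise smoothing
$$\Phi_\lambda(w)=\mathbb E_S\min_{z\in\mathbb R^d}\Big\{\Lambda_S(z)+\frac\lambda2\|z-w\|^2\Big\}.$$
Call a surrogate $(G,C)$*-sensitive* if replacing one sample changes it on $\mathcal W$ by a $G$-Lipschitz function plus a function of absolute value at most $C$.

> **Algorithm 1.**
> **Input:** a continuous convex $(G,C)$-sensitive surrogate $K$, with $G>0$.
> 1. If $\ln(1/\delta)\le d$, set $\nu=G\sqrt{d\ell}/(R\epsilon)$, $\alpha=1+2\ell/\epsilon$ and $\beta=\epsilon/(2\alpha G^2/\nu+8C)$.
> 2. Otherwise, set $\nu=0$ and $\beta=\epsilon/(2GR+2C)$.
> 3. Output $\hat w\in\mathcal W$ with density proportional to $\exp\big(-\beta(K(w)+\frac\nu2\|w\|^2)\big)$.

**The hard instance.** We divide the coordinates into chunks. Each informative sample holds a sign vector on one chunk and rewards perturbations that encode this vector. The worst perturbation for a typical batch then encodes the vectors present in it. The SAM objective consequently behaves like an average of linear losses whose slopes can be far larger than $B$. A fingerprinting argument shows that this average is hard to minimize privately.

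## 5 Theoretical Analysis

**Assumption 1 (Convexity and bounded gradients).** Every $f_i$ is convex and $B$-Lipschitz.

**Assumption 2 (Smoothness).** Every $f_i$ has an $L$-Lipschitz gradient. The value $L=\infty$ imposes no condition.

**Assumption 3 (Parameter range).** We have $0<\epsilon\le1$, $0\le\delta\le c_0N^{-3}$ and $d\ge A$, where $c_0$ and $A$ are the absolute constants of Lemma 1.

### 5.1 Sensitivity Analysis

**Theorem 1 (Sensitivity).** Under Assumption 1, for every balanced batching rule, the three surrogates are convex and satisfy the following bounds.

| Surrogate $K$ | Valid $(G,C)$ | Range of $\Phi-K$ |
|---|---|---|
| $f$ | $(2B/N,\ 0)$ | $[0,B\rho]$ |
| $\Phi_\lambda$ | $\big((2B+2\sqrt{\lambda bB\rho})/N,\ 0\big)$ | $[0,B^2/(2\lambda)]$ |
| $\Phi$ | $(2Bb/N,\ 0)$ | $0$ |
| $\Phi$ | $(2B/N,\ 2B\rho/N)$ | $0$ |

### 5.2 Privacy Analysis

**Theorem 2 (Privacy and utility).** For $\epsilon\le1$ and $\delta\le1/e$, Algorithm 1 is $(\epsilon,\delta)$-DP, and
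$$\mathbb EK(\hat w)-\min_{\mathcal W}K\le\frac{7GR\sqrt{d\ell}+8Cd}{\epsilon}.$$

**Remark 1.** Up to constants, the case $C=0$ is due to [5, 7]. The bounded part is needed for the last row of Theorem 1.

### 5.3 Minimax Analysis

**Theorem 3 (Minimax rate).** Under Assumptions 1–3, for every $1\le b\le N$ and every balanced batching rule,
$$\mathcal E_0+\min\{B\rho,L\rho^2\}\,\psi\ \lesssim\ \mathcal E\ \lesssim\ \mathcal E_0+B\rho\,\psi.$$
In particular, $\mathcal E\asymp\mathcal E_0+B\rho\,\psi$ whenever $L\ge B/\rho$.

**Remark 2.** For $R=\rho$, $L\ge B/\rho$ and $b\le d/\ell$, the error passes through three regimes.

| Range of $N\epsilon$ | Order of $\mathcal E/(B\rho)$ |
|---|---|
| up to $\sqrt{bd\ell}$ | $1$ |
| from there to $\min\{b^2\sqrt{d\ell},\ d^2/(b\ell)\}$ | $\big(\sqrt{bd\ell}/(N\epsilon)\big)^{2/3}$ |
| beyond | $\min\{b\sqrt{d\ell},\,d\}/(N\epsilon)$ |

Compared with the ordinary loss, SAM needs $\sqrt b$ times as many samples for coarse accuracy and $\min\{b,\sqrt{d/\ell}\}$ times as many for fine accuracy. Randomizing the batches changes neither factor.

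**Remark 3.** When the term containing $\psi$ exceeds a large constant multiple of $\mathcal E_0$, all losses in our hard instance are nonnegative and vanish at the origin. Minimizing $f$ on that instance requires no data. The whole cost comes from seeking a flatter minimizer.

### 5.4 Instance-level versus Client-level Privacy

**Corollary 1.** Suppose Assumptions 1–3 hold with $L\ge B/\rho$, and use full local batches. If
$$\frac{bR}{\rho}\le\min\Big\{\sqrt{d/\ell},\ \frac{M\epsilon}{\sqrt{d\ell}}\Big\},$$
then the minimax error for $\Phi$ is of order $BR\sqrt{d\ell}/(M\epsilon)$ under both instance-level and client-level DP.

**Remark 4.** In this range, weakening the client-level guarantee of [1] to an instance-level one gains only a constant factor. For the ordinary loss, the same change gains a factor of order $b$.

## 6 A Least-Squares Example

The losses behind Theorem 3 have exponentially many pieces. The effect in Corollary 1 needs only quadratics.

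**Theorem 4 (Least squares).** Use full local batches. Suppose Assumption 3 holds, $2Ab^2\ell\le d$ and $M\epsilon\ge b\sqrt{d\ell}$. Consider losses
$$f_i(w)=\frac L2\|\Pi(w-z_i)\|^2,\qquad\|z_i\|\le R,$$
where $0<L<\infty$ and each client has a public coordinate projection $\Pi$. For every instance-level $(\epsilon,\delta)$-DP algorithm with output $\hat w\in\mathcal W$, some such dataset has
$$\mathbb E\Phi(\hat w)-\min_{\mathcal W}\Phi\ \gtrsim\ \frac{L\rho R\sqrt{d\ell}}{M\epsilon}.$$

**Remark 5.** On these losses, Theorem 2 minimizes $f$ with error $O\big(LR^2\sqrt{d\ell}/(bM\epsilon)\big)$, which is $b$ times smaller when $R=\rho$. Wherever the local gradient is nonzero, one normalized ascent step finds the worst perturbation exactly.

The example also bears on the sensitivity comparison in [1, Theorem 1 and Remark 1]. Give one sample a target of norm $R$ in the range of $\Pi$, and give the others target zero. Negating the first target changes the local gradient at $w=0$ by $2LR/b$, but changes the SAM gradient by $2L(\rho+R/b)$. Thus SAM is not less sensitive than gradient descent in general.

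## 7 Conclusion

For convex Lipschitz losses with $L\ge B/\rho$, Theorem 3 determines the best private accuracy for the objective behind DP-FedSAM throughout the range of Assumption 3. The cost depends on how many samples share a perturbation, and is the same for all balanced ways of choosing them. The exact rate for $L<B/\rho$ remains open, as does attaining our upper bounds efficiently or without a trusted curator.

# Appendix: Main Proof

## A.1 Notations and Preliminaries

We use the following standard facts.

- **Group privacy.** Under replacement of $t$ samples, an $(\epsilon,\delta)$-DP algorithm has parameters $(t\epsilon,\ te^{t\epsilon}\delta)$.
- **Rényi conversion [18].** If the order-$\alpha$ Rényi divergence between outputs on adjacent datasets is at most $\epsilon'$, the algorithm is $(\epsilon'+\ln(1/\delta)/(\alpha-1),\ \delta)$-DP.
- **Gibbs bound [19].** If $J$ is continuous and convex on a convex body in $\mathbb R^d$, then $\mathbb EJ\le\min J+d/\beta$ under the density proportional to $e^{-\beta J}$.
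- **Prékopa–Leindler.** Let $0<a<1$. If nonnegative measurable functions satisfy $h(ax+(1-a)y)\ge h_1(x)^ah_2(y)^{1-a}$ for all $x,y$, then $\int h\ge(\int h_1)^a(\int h_2)^{1-a}$.
- **Moreau envelopes.** For convex $B$-Lipschitz $h$, the function $\min_z\{h(z)+\frac\lambda2\|z-w\|^2\}$ is convex, $B$-Lipschitz and $\lambda$-smooth. It lies between $h-B^2/(2\lambda)$ and $h$. Its gradient is $\lambda(w-z)$, where $z$ is the minimizer.

All lower bounds use the following *row model*, with positive integer parameters $Q,s,n,t$. Draw $\theta=(\theta_1,\dots,\theta_Q)$ uniformly from $([-1,1]^s)^Q$. Given $\theta$, draw for each chunk $c$ a list of $n$ rows in $\{\pm1\}^s$ with mean $\theta_c$, all entries independent. Denote the $H=Qn$ rows by $x_j$ and the chunk of row $j$ by $c(j)$. Then
$$\mathbb E\langle x_j,\theta_{c(j)}\rangle=s/3.$$
The dataset is a function of the rows, and changing one row changes at most $t$ samples. Throughout, $\xi=1/200$.

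## A.2 Preliminary Lemmas

**Lemma 1 (Fingerprinting).** There are absolute constants $A\ge19$ and $0<c_0\le1/e$ with the following property. Suppose $\epsilon\le1$, $\delta\le c_0N^{-3}$, $1\le\ell'\le\ln(1/\delta)$, and
$$t\le\lceil\ell'/(4\epsilon)\rceil,\qquad nt\le N,\qquad s\ge An^2\ell'.$$
Then every $(\epsilon,\delta)$-DP output $y\in(\mathbb R^s)^Q$ with $\|y\|^2\le Qs$ satisfies
$$\sum_{j=1}^H\big|\mathbb E\langle x_j,y_{c(j)}\rangle\big|\le\xi Hs.$$

*Proof.* Fix a chunk $c$, and put $T_j=\langle y_c,x_j-\theta_c\rangle$ for its rows. For a coordinate $a$, let $h_a(\theta)=\mathbb E[y_{ca}\mid\theta]$. Differentiating the likelihood of the rows gives
$$\mathbb E\Big[y_{ca}\sum_{j:c(j)=c}(x_{ja}-\theta_{ca})\ \Big|\ \theta\Big]=(1-\theta_{ca}^2)\frac{\partial h_a}{\partial\theta_{ca}}.$$
Integrating by parts and summing over $a$ yields
$$\mathbb E\langle\theta_c,y_c\rangle=\frac12\sum_{j:c(j)=c}\mathbb ET_j.\tag{1}$$

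Let $U_j=T_j/\|y_c\|$, with $U_j=0$ when $y_c=0$. If the algorithm is run with row $j$ resampled, its output is independent of $x_j$ given $\theta$. Hoeffding's inequality for that run, together with group privacy, gives
$$\Pr(U_j^2>z)\le2e^{t\epsilon-z/2}+te^{t\epsilon}\delta.$$
Since $U_j^2\le4s$ and $t\epsilon\le1+\ell'/4$, integration gives
$$\mathbb EU_j^2\le2(t\epsilon+\ln2)+2+4ste^{t\epsilon}\delta\le4(3\ell'+ste^{t\epsilon}\delta).$$
Moreover, $n^2te^{t\epsilon}\delta\le eN^2\delta^{3/4}\le ec_0^{3/4}$.

Write $\langle x_j,y_c\rangle=T_j+\langle\theta_c,y_c\rangle$. By (1) and Cauchy–Schwarz,
$$|\mathbb E\langle x_j,y_c\rangle|\le3\sqrt{3/A+ec_0^{3/4}}\ \sqrt{s\,\mathbb E\|y_c\|^2}.$$
Choose $A$ and $c_0$ so that the leading factor is at most $\xi$. Summing over rows and using $\sum_c\sqrt{\mathbb E\|y_c\|^2}\le Q\sqrt s$ finishes the proof. ∎

**Lemma 2 (Encoding a maximum).** Let $\rho=1$, $d\ge19p$ and $|V|\le3^p$. Fix vectors $g_v\in\mathbb R^p$ with $\|g_v\|\le1/2$ for $v\in V$. To each function $o_i:V\to[-0.01,0.01]$ one can assign a nonnegative, convex, $1$-Lipschitz, $100$-smooth loss $f_i$ with $f_i(0)=0$, such that for all $S$ and all $w=(w_1,w_2)\in\mathbb R^p\times\mathbb R^{d-p}$,
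$$\Lambda_S(w)\ge0.025+\max_{v\in V}\Big\{\langle g_v,w_1\rangle+\frac1b\sum_{i\in S}o_i(v)\Big\}.\tag{2}$$
If $w_2=0$ and $|\langle g_v,w_1\rangle|\le0.01$ for all $v$, then equality holds and every $f_i(w)=0$.

*Proof.* Two independent normalized sign vectors in $\mathbb R^{18p}$ have inner product exceeding $1/2$ in absolute value with probability at most $2e^{-18p/8}$. Since $9^pe^{-18p/8}<1$, there are unit vectors $e_v\in\mathbb R^{d-p}$ with $|\langle e_v,e_{v'}\rangle|\le1/2$ for $v\ne v'$. Define unit vectors
$$a_{v,\sigma}=\big(g_v,\ \sigma\sqrt{1-\|g_v\|^2}\,e_v\big),\qquad\sigma=\pm1.$$
Any two with distinct indices have inner product at most $3/4$, so their sum has norm below $1.88$.

Let $f_i$ be the Moreau envelope, with $\lambda=100$, of
$$h_i(z)=\max\Big\{0,\ \max_{v,\sigma}\big(\langle a_{v,\sigma},z\rangle+o_i(v)-0.97\big)\Big\}.$$
The stated regularity and zeros of $f_i$ follow from the envelope properties and $0\le f_i\le h_i$.

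Taking the envelope of a single affine piece gives $f_i(z)\ge\langle a_{v,\sigma},z\rangle+o_i(v)-0.975$. Set $z=w+a_{v,\sigma}$, with $\sigma\langle e_v,w_2\rangle\ge0$, and average over $S$. This proves (2).

For equality, fix $\|u\|\le1$ and let $a=a_{v,\sigma}$ maximize $\langle a,u\rangle$. Every other vector $a'$ has $\langle a',u\rangle\le0.94$. At $z=w+u-a/100$, the piece of $h_i$ belonging to $a'$ is therefore at most $0.94+0.03-0.97=0$. The piece belonging to $a$ is at most $0.02+\langle g_v,w_1\rangle+o_i(v)$, and this bound is nonnegative. Hence
$$f_i(w+u)\le h_i(z)+0.005\le0.025+\langle g_v,w_1\rangle+o_i(v).$$
The index $v$ does not depend on $i$, so averaging over $S$ proves equality. ∎

## A.3 Proof of Sensitivity Analysis

*Proof of Theorem 1.* Each $\Lambda_S$ is convex and $B$-Lipschitz. It exceeds the batch loss by an amount in $[0,B\rho]$, and the batch losses average to $f$. This gives the first row and, with the envelope properties, convexity and the last column.

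Replace $f_i$ by $f_i'$. Only batches containing $i$ change, and they have total probability $b/N$. This gives the third row. For such a batch, $h=(f_i'-f_i)/b$ is $2B/b$-Lipschitz, so
$$|\Lambda_S'(w)-\Lambda_S(w)-h(w)|\le2B\rho/b.\tag{3}$$
This gives the fourth row.

For the second row, let $z,z'$ be the minimizers defining the envelopes of $\Lambda_S,\Lambda_S'$ at $w$. Adding their strong convexity inequalities and using (3),
$$\lambda\|z-z'\|^2\le(\Lambda_S'-\Lambda_S)(z)-(\Lambda_S'-\Lambda_S)(z')\le\frac{2B}b\|z-z'\|+\frac{4B\rho}b.$$
The envelope gradients thus differ by $\lambda\|z-z'\|\le2B/b+2\sqrt{\lambda B\rho/b}$. Multiply by $b/N$. ∎

## A.4 Proof of Privacy Analysis

*Proof of Theorem 2.* Put $J=K+\frac\nu2\|\cdot\|^2$, and let $\Delta=K'-K$ be the change between adjacent datasets. If $\ln(1/\delta)>d$, then $\beta\Delta$ has oscillation at most $\epsilon$ on $\mathcal W$, so the algorithm is $(\epsilon,0)$-DP.

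Otherwise, take $x,y\in\mathcal W$ and $z=x/\alpha+(1-1/\alpha)y$. We have
$$J(z)\le\tfrac1\alpha J(x)+(1-\tfrac1\alpha)J(y)-\tfrac\nu{2\alpha}\|x-z\|^2,\qquad\Delta(z)\le\Delta(x)+G\|x-z\|+2C.$$
Adding these and maximizing over $\|x-z\|$ gives
$$(J+\Delta)(z)\le\tfrac1\alpha(J+\alpha\Delta)(x)+(1-\tfrac1\alpha)J(y)+\omega,\qquad\omega=\frac{\alpha G^2}{2\nu}+2C.$$
Let $I_a=\int_{\mathcal W}e^{-\beta(J+a\Delta)}$. Prékopa–Leindler gives $I_1\ge e^{-\beta\omega}I_\alpha^{1/\alpha}I_0^{1-1/\alpha}$. The Rényi divergence between the two outputs is therefore
$$\frac1{\alpha-1}\ln\frac{I_\alpha I_0^{\alpha-1}}{I_1^\alpha}\le2\beta\omega=\frac\epsilon2.$$
Rényi conversion adds $\epsilon/2$.

In both cases, the Gibbs bound gives excess at most $\nu R^2/2+d/\beta$. Substitute the parameters, using $\alpha\le3\ell/\epsilon$ in Step 1 of the algorithm and $\ell=d$ in Step 2. ∎

## A.5 Proof of Minimax Analysis

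*Proof of Theorem 3, upper bound.* Apply Theorem 2 to the four rows of Theorem 1, with $\lambda=(B/\rho)(b\tau^2)^{-1/3}$. Up to constants, the errors for $\Phi$ are at most $B\rho$ times
$$\tau+1,\qquad\tau+(b\tau^2)^{1/3},\qquad b\tau,\qquad\tau+\frac d{N\epsilon}.$$
The best row depends only on public parameters. Since every output has error at most $2BR$, the bound follows. ∎

*Proof of Theorem 3, lower bound.* Rescale so that $\rho=1$ and $R\ge1$. It suffices to prove a bound $\gtrsim\min\{R,\tau\}$ for linear $1$-Lipschitz losses, and a bound $\gtrsim\psi$ for $1$-Lipschitz, $100$-smooth losses. In the original units, we use the losses $f_i(w/\rho)$ multiplied by $B\rho$ and by $\min\{B\rho,L\rho^2\}/100$, respectively.

**Step 1: the classical term.** This follows [5, 6]. Put $\ell'=\min\{\ell,d/A\}$, and use the row model with $Q=1$, $s=d$ and
$$t=\min\{N,\lceil\ell'/(4\epsilon)\rceil\},\qquad n=\Big\lfloor\min\big\{N/t,\sqrt{d/(A\ell')}\big\}\Big\rfloor\ge1.$$
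For each row, give $t$ samples the loss $-\langle x_j,w\rangle/\sqrt d$. All other losses are zero. Then $\Phi-f$ is constant in $w$.

Write $\hat w=Ry/\sqrt d$ and compare it with $R\theta/\sqrt d$. By Lemma 1, the expected excess is at least
$$\Big(\frac13-\xi\Big)\frac{Rnt}N\gtrsim\min\{R,\tau\}.$$

**Step 2: parameters.** Now set
$$t=\lceil\ell/(4\epsilon)\rceil,\qquad H_0=\frac{\psi N}{80At},\qquad\mu=\frac{tb}N.$$
If $H_0<1$, then $\psi\lesssim\min\{1,\ell/(N\epsilon)\}\le\min\{R,\tau\}$, and Step 1 suffices. So assume $H_0\ge1$. Since $\psi\le d/(N\epsilon)$, we have $H_0\le d/(20A\ell)$. Define
$$n=\max\Big\{1,\Big\lfloor\min\Big\{H_0,\frac d{20AH_0\ell},\frac\xi\mu\Big\}\Big\rfloor\Big\},\qquad Q=\lfloor H_0/n\rfloor,\qquad H=Qn,$$
$$s=\lceil An^2\ell\rceil,\qquad p=Qs,\qquad k=\max\{1,\xi\mu\},\qquad r=\min\{H,\lceil H\mu/\xi\rceil\}.$$
Then $H_0/2\le H\le H_0$, $Ht\le N$, $H_0\mu\le\psi b$, and $19p\le20AHn\ell\le d$. We claim that
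$$kr\lesssim b,\qquad k^2Qr\lesssim b^2R^2.\tag{4}$$

If $k>1$, then $n=1$ and $Q=r=H$. Both claims follow from $kH\le H\mu\le b$.

If $k=1$, then $r\lesssim\max\{1,\psi b\}\le b$, and
$$Q\lesssim\max\{1,\ H_0^2\ell/d,\ H_0\mu\}\lesssim\max\{1,\ \psi^2R^2/\tau^2,\ \psi b\}.$$
Using $\psi\le b\tau$ and $\psi^3\le b\tau^2$, we obtain
$$Qr\lesssim\max\{b^2,\ \psi^2R^2/\tau^2,\ b\psi^3R^2/\tau^2\}\le b^2R^2.$$

**Step 3: the losses.** Draw the row model. Independently, place $t$ copies of each row in $[N]$ by a uniformly random injection of all $Ht$ copies.

Let $V$ consist of the vectors $v\in(\{\pm1\}^s\cup\{0\})^Q$ with at most $r$ nonzero chunks. It has at most $3^p$ elements. Write $|v|$ for the number of nonzero chunks, and define
$$g_v=-\frac{\eta k\sqrt p}{bsR}\,v,\qquad o_i(v)=-\frac{\eta k}b|v|+2\eta\,\mathbf 1\big[i\text{ holds a row }j\text{ and }v_{c(j)}=x_j\big].$$
Our comparator is $w^\star=(R\theta/\sqrt p,0)\in\mathcal W$. We have
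$$\|g_v\|\le\frac{\eta k\sqrt{Qr}}{bR},\qquad|o_i(v)|\le\frac{\eta kr}b+2\eta,\qquad|\langle g_v,w_1^\star\rangle|\le\frac{\eta kr}b.$$
By (4), Lemma 2 applies for a small absolute constant $\eta>0$, with equality at $w^\star$. We use the losses it provides.

Let $Z_j$ count the copies of row $j$ in the batch $S$. With $w_1=Ry/\sqrt p$, the maximum in (2) equals
$$\frac\eta b\max_{v\in V}\sum_{c:v_c\ne0}\Big(2\sum_{j:c(j)=c}Z_j\mathbf 1[v_c=x_j]-k-\frac ks\langle v_c,y_c\rangle\Big).\tag{5}$$

**Step 4: one batch.** Call row $j$ *present* if $Z_j\ge1$. Call it *good* if $Z_j\ge k$, no other row of its chunk is present, and at most $r$ rows are present in total. A present row that is not good is *bad*.

Let $y$ correspond to the output $\hat w$, so that $\|y\|^2\le p$. To bound (5) from below at $\hat w$, take $v_{c(j)}=x_j$ for the good rows and zero elsewhere. This vector lies in $V$.

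To bound (5) from above at $w^\star$, note that $-k-\frac ks\langle v_c,\theta_c\rangle\le0$. A chunk with a good row $j$ therefore contributes at most the nonnegative number $2Z_j-k-\frac ks\langle x_j,\theta_{c(j)}\rangle$. Any other chunk contributes at most twice the sum of its counts. Subtracting the two bounds,
$$\Lambda_S(\hat w)-\Lambda_S(w^\star)\ge\frac\eta b\Big(\frac ks\sum_{j\text{ good}}\langle x_j,\theta_{c(j)}-y_{c(j)}\rangle-2\sum_{j\text{ bad}}Z_j\Big).\tag{6}$$

**Step 5: few rows are bad.** For each fixed $S$, the random placement gives
$$\mathbb EZ_j=\mu,\qquad\mathbb EZ_j(Z_j-1)\le\mu^2,\qquad\mathbb EZ_jZ_{j'}\le\mu^2\quad(j\ne j').$$
Put $\pi=\min\{1,\mu\}$. By Cauchy–Schwarz, $\Pr(Z_j\ge1)\ge\mu/(1+\mu)\ge\pi/2$. We claim that
$$\Pr(j\text{ bad})\le4\xi\pi,\qquad\mathbb E\big[Z_j\mathbf 1[j\text{ bad}]\big]\le4\xi k\pi.\tag{7}$$
There are three cases.

- If $\mu\le\xi$, then $k=1$. A bad row has another present row in its chunk, or at least $r$ other present rows overall. Hence $\mathbb E[Z_j\mathbf 1[j\text{ bad}]]\le(n-1)\mu^2+H\mu^2/r\le2\xi\mu$. This also bounds the probability.
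- If $\xi<\mu\le1/\xi$, then $k=n=1$ and $r=H$, so no row is bad.
- If $\mu>1/\xi$, then $n=1$ and $r=H$, so a bad row has $Z_j<k\le\mu/2$. Since $\operatorname{Var}Z_j\le\mu$, Chebyshev's inequality bounds the probability of this by $4/\mu\le4\xi$.

This proves (7). In particular, $\Pr(j\text{ good})\ge(\frac12-4\xi)\pi$.

**Step 6: averaging.** Draw $S$ from the batching rule, independently of everything else. Goodness depends only on $S$ and the placement, so
$$\mathbb E\sum_{j\text{ good}}\langle x_j,\theta_{c(j)}\rangle\ge\frac13\Big(\frac12-4\xi\Big)\pi Hs.$$

Next, fix the placement. Then $S$ is independent of the rows and the output. Balance gives $\mathbb E_SZ_j=\mu$, so $\Pr_S(j\text{ good})\le\pi$. Lemma 1, with $\ell'=\ell$, yields
$$\mathbb E\sum_{j\text{ good}}\langle x_j,y_{c(j)}\rangle\le\pi\sum_j\big|\mathbb E\langle x_j,y_{c(j)}\rangle\big|\le\xi\pi Hs.$$
This holds for every placement, and hence on average.

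Insert these two bounds and (7) into (6). Since $k\pi\ge\xi\mu$,
$$\mathbb E[\Phi(\hat w)-\Phi(w^\star)]\ge\frac{\eta k\pi H}b\Big(\frac16-\frac{31}3\xi\Big)\ge\frac{\eta\xi}{10}\cdot\frac{Ht}N\gtrsim\psi.$$
Some fixed dataset therefore has expected excess $\gtrsim\psi$. ∎

*Proof of Corollary 1.* With $N=Mb$, the hypothesis says that $b\tau\le d/(N\epsilon)$ and $\tau\le b^{-2}$. Hence $\psi=b\tau$, and Theorem 3 gives the lower bound $BR\sqrt{d\ell}/(M\epsilon)$ for both notions of privacy.

Replacing a client changes $\Phi$ by a $2B/M$-Lipschitz function. The proof of Theorem 2 uses adjacency only through $(G,C)$, so it gives the matching client-level upper bound. ∎

## A.6 Proof for the Least-Squares Example

*Proof of Theorem 4.* Use the row model with
$$Q=b^2,\qquad s=\lfloor d/b^2\rfloor,\qquad n=\big\lfloor\sqrt{s/(A\ell)}\big\rfloor\ge1,\qquad t=\lceil\ell/(4\epsilon)\rceil.$$
Then $Ht\asymp b\sqrt{d\ell}/\epsilon$, and also $Ht\le b\sqrt{d\ell}/\epsilon\le M$.

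Assign row $j$ to $t$ clients, each with $\Pi$ the projection onto chunk $c(j)$. In each of these clients, one sample has target $Rx_j/\sqrt s$ on that chunk, and the others have target zero. The remaining clients have $\Pi=0$.

Write the first $Qs$ coordinates of $w\in\mathcal W$ as $Ry/(b\sqrt s)$, so that $\|y\|^2\le Qs$. Up to a term independent of $w$, a client holding row $j$ has SAM loss
$$\frac L2\Big(\rho+\frac Rb\,D_j\Big)^2,\qquad D_j=\frac{\|y_{c(j)}-x_j\|}{\sqrt s}.$$
At $y=\theta$, we have $\mathbb ED_j^2=2/3$. At the private output, $D_j\ge1-\langle x_j,y_{c(j)}\rangle/s$, so Lemma 1 gives $\frac1H\sum_j\mathbb ED_j\ge1-\xi$.

Apply Jensen's inequality at the output and Minkowski's inequality at the comparator. The expected excess is at least
$$\frac{Ht}M\cdot\frac L2\Big[\Big(\rho+(1-\xi)\frac Rb\Big)^2-\Big(\rho+\sqrt{\tfrac23}\,\frac Rb\Big)^2\Big]\ge\frac{Ht}M\cdot\frac{L\rho R}{6b}\gtrsim\frac{L\rho R\sqrt{d\ell}}{M\epsilon}.\qquad∎$$
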